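\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\id}{\mathrm{id}}

\begin{document}

{\LARGE \flushleft On the Width Saved by ResNet Shortcuts: A Phase Transition and the Exact Worst Case\par}

\vspace{8mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center} {\bf Abstract} \end{center}
This paper asks how wide a network without shortcuts must be to approximate a given ResNet uniformly, when its depth is unrestricted. For a randomly initialized block of width $n$ and gain above one, we prove that width $(1+c)n$ is necessary for some constant $c>0$. This holds for all continuous activation functions, and it persists when the weights move by a small constant fraction of their norm. For orthogonal initialization the threshold is sharp, since width $n+1$ suffices at gain one and below. We also determine the worst case: the least width at which plain ReLU networks approximate all ResNets of width $n$ with $n$ gate units per block is exactly $\lceil 3n/2\rceil$.

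\section{Introduction}
A block of the residual network (ResNet) of \citet{He2016} adds the output of a small network to a copy of its input. \citet{Huang2022} interpreted this as a division of labor, in which the shortcut carries the data and a \textsl{gate network} controls the units, and proposed that this division is what distinguishes ResNets from plain networks. That interpretation leaves open whether the division achieves anything that a slightly wider and much deeper plain network cannot. We show that it does, and that the advantage is a constant fraction of the width. The advantage is present in typical blocks, it appears at a critical size of the weights, and its largest value is attained by the \textsl{simplest blocks} of Huang's construction.

\subsection{Related Work}
\citet{Lin2018} proved that ResNets of width $n$ are universal in $L^1(\R^n)$, which plain ReLU networks of width $n$ are not. \citet{Ren2026} separated the two architectures at equal width by linking numbers. In both cases one more unit per layer removes the obstruction. \citet{Zhou2026} and \citet{Kuehn2026} studied the power and the limitations of narrow ResNets. We know of no earlier separation, valid at all depths, that grows with $n$.

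\citet{Mijoski2026} showed that a generic bias-free ReLU block with $r\ge n$ hidden units cannot be written exactly as one hidden layer of fewer than $n+r$ units, and left deep ReLU networks open. We treat $r\le n$, and allow the plain network any depth, any biases and an approximation error.

For uniform approximation of all continuous maps $\R^n\to\R^m$ on compact sets, ReLU width $n+m$ suffices \citep{Hanin2017}. The lower bound available in general dimensions is $\max\{n,m\}+1$ for $m\le 2n$ \citep{Kim2024,Rochau2024}. \citet{Hwang2023} proved that width $4$ is needed when $n=m=2$, and \citet{Chu2026} obtained $n+\min\{n,m\}$ for monotone activations and $n\in\{2,3,4,7,8\}$. These bounds use specially designed targets. A by-product of our results is the bound $n+\lceil m/2\rceil$ for all $m<2n$.

Our topological tool is the classical passage from a map $f$ to the antisymmetric map $f(x)-f(y)$; see \citet{Matousek2003}. The closest use of it is by \citet{Chu2026}, who parametrize pairs of inputs by the product of a sphere and a ball, as we do. Their pairs come from an immersion of $\mathbb{RP}^{n-1}$ in $\R^n$, which exists only in the five dimensions above. Ours come from the small singular values of a matrix attached to the block, and so are available for random weights in high dimension.

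\subsection{Arrangement of this Paper}
Section 2 defines the plain width of a map. Section 3 bounds it from above by two constructions. Section 4 proves a lower bound in terms of the weights of a block. Section 5 applies it to random blocks and establishes the phase transition (theorems 1 and 2). Section 6 finds the exact worst case (theorem 3). Section 7 interprets the results and states their scope, and section 8 concludes.

We write $\sigma(t)=\max(0,t)$. The operations $\sigma$, $|\cdot|$ and the product $\odot$ act on vectors entrywise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. An event holds \textsl{with high probability} if its probability tends to $1$ as $n\to\infty$.

\section{Model Description}
\begin{dfn}
A block of type $(n,r,m)$ is a map $\R^n\to\R^m$ of the form
\begin{equation}\label{block}
B(x)=Sx+b+V\sigma(Wx+a),
\end{equation}
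possibly followed by an outer ReLU. Here $S$ is the $m\times n$ shortcut matrix, $W$ is $r\times n$, $V$ is $m\times r$, and $r$ is the number of gate units. The block is homogeneous if $a=0$, $b=0$ and there is no outer ReLU. A ResNet of type $(n,r)$ is a finite composition of blocks of type $(n,r,n)$ with $S=I$.
\end{dfn}

\noindent
\textbf{Example}. The simplest $n$-block of \citet{Huang2022} has $r=m=n$, $S=I$, a diagonal matrix $V$ and an outer ReLU.

\begin{dfn}
A plain network is a map $G=A_L\circ\Phi_L\circ\cdots\circ A_1\circ\Phi_1\circ A_0$ with $L\ge1$, where the $A_j$ are affine and $\Phi_j:\R^{d_j}\to\R^{d_j}$ applies a continuous activation function to each coordinate. Different units may use different functions. The width of $G$ is $\max_j d_j$. The network is monotone if all its activation functions are nondecreasing.
\end{dfn}

\begin{dfn}
The plain width $\omega(F)$ of a continuous map $F:\R^n\to\R^m$ is the least $N$ such that, on every compact set, $F$ is a uniform limit of plain ReLU networks of width at most $N$. Neither the depth nor the weights are bounded.
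\end{dfn}

Uniform continuity on compact sets gives
\begin{equation}\label{comp}
\omega(F_2\circ F_1)\le\max\{\omega(F_1),\omega(F_2)\}.
\end{equation}
The first lemma lets us prove lower bounds for homogeneous blocks only.

\begin{lem}\label{local}
Let $B$ be a homogeneous block and $A$ an invertible affine map. If $F(x)=A(B(x-x_0))$ in a neighborhood of $x_0$, then $\omega(F)\ge\omega(B)$.
\end{lem}
\begin{proof}
On a given compact set, $B(x)=\lambda^{-1}A^{-1}(F(x_0+\lambda x))$ for small $\lambda>0$. Affine changes of the input and output of a plain network preserve its width and its activation functions.
\end{proof}

If $W$ has rank $r$, the lemma applies to equation \ref{block} at any point with $Wx_0+a=0$. It also applies with an outer ReLU, provided that all entries of $Sx_0+b$ are positive.

\section{Plain-Network Constructions}
On a compact set, a ReLU unit can carry any affine function of the preceding layer: add a large bias and subtract it in the next affine map. This device, and the serial evaluation of a hidden layer, are standard \citep{Hanin2017,Kidger2020,Stier2026}.

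\begin{lem}\label{split}
Let $0\le j\le r$. On any compact set, a block of type $(n,r,m)$ equals a plain ReLU network of width $\max\{n+j,\,m+r-j\}$ with at most three hidden layers.
\end{lem}
\begin{proof}
Split the gates into groups of sizes $j$ and $r-j$, so that $V\sigma(Wx+a)=V_1h_1(x)+V_2h_2(x)$. The first layer holds $x$ and $h_1(x)$. The second holds $Sx+b+V_1h_1(x)$ and $h_2(x)$. Equation \ref{block} is an affine function of the second layer. An outer ReLU takes a third layer, of width $m$.
\end{proof}

The second construction depends on the weights. For a block with $S=I$, let $\nu$ be the number of negative eigenvalues of the symmetric $r\times r$ matrix
\begin{equation}
H=I+\tfrac12\left(WV+(WV)^T\right).
\end{equation}
We shall make the block invertible by adding $\nu$ coordinates. The positivity condition that we use is familiar from linear complementarity \citep{Cottle1992}; compare the invertible ResNets of \citet{Behrmann2019}. We also need a theorem of \citet{Hwang2023}: every $C^2$ diffeomorphism of $\R^d$ can be approximated uniformly on compact sets by plain ReLU networks of width $d+1$.

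\begin{prp}\label{upper}
If $\mathcal R$ is a ResNet of type $(n,r)$ and $\nu_{\max}$ is the largest value of $\nu$ among its blocks, then
\begin{equation}
\omega(\mathcal R)\le n+\min\{\lceil r/2\rceil,\ \nu_{\max}+1\}.
\end{equation}
\end{prp}
\begin{proof}
By equation \ref{comp}, it suffices to treat one block without an outer ReLU. Lemma \ref{split} with $j=\lceil r/2\rceil$ gives the first bound.

For the second, choose an $r\times\nu$ matrix $E$ such that $H+EE^T$ is positive semidefinite, and put
\[
\widetilde W=\begin{pmatrix}W&E\end{pmatrix},\qquad \widetilde V=\begin{pmatrix}V\\E^T\end{pmatrix}.
\]
Then $\ip{p}{(I+\widetilde W\widetilde V)p}\ge0$ for all $p\in\R^r$. For $0<\eta<1/2$, the function $\varphi_\eta(t)=\eta t+(1-2\eta)\eta\log(1+e^{t/\eta})$ has derivative in $[\eta,1-\eta]$, and it tends to $\sigma$ locally uniformly as $\eta\to0$. Define $F_\eta(y)=y+\widetilde V\varphi_\eta(\widetilde Wy+a)$ on $\R^{n+\nu}$.

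Each Jacobian of $F_\eta$ has the form $I+\widetilde VD\widetilde W$, where $D$ is diagonal with entries in $[\eta,1-\eta]$. Suppose that such a matrix annihilates $y$, and set $p=D\widetilde Wy$. Then $y=-\widetilde Vp$ and $D^{-1}p+\widetilde W\widetilde Vp=0$, so
\[
\ip{p}{(D^{-1}-I)p}+\ip{p}{(I+\widetilde W\widetilde V)p}=0.
\]
This forces $p=0$ and $y=0$. The matrices $D$ form a compact set, so the Jacobians have uniformly bounded inverses. By Hadamard's global inverse function theorem, $F_\eta$ is a diffeomorphism, and Hwang's theorem gives $\omega(F_\eta)\le n+\nu+1$. The first $n$ coordinates of $F_\eta(x,0)$ converge locally uniformly to $B(x)-b$.
\end{proof}

\section{An Obstruction at Every Depth}
For a nonzero subspace $U$, let $\mathbb S(U)$ and $\mathbb D(U)$ be its unit sphere and closed unit ball. A map $\psi$ of two variables is \textsl{odd} if $\psi(-u,-q)=-\psi(u,q)$. We use the Borsuk--Ulam theorem in this form: if there is a continuous odd map from the unit sphere of $\R^k$ to $\R^d\setminus\{0\}$, then $d\ge k$.

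\begin{lem}\label{topology}
Let $U\subset\R^n$ and $Q\subset\R^m$ be nonzero subspaces, and let $\xi:\mathbb S(U)\times\mathbb D(Q)\to\R^n$ be continuous. For a map $f$ on $\R^n$, write
\[
\Delta f(u,q)=f(\xi(u,q))-f(\xi(-u,-q)).
\]
Suppose that $\Delta\id$ has no zero on $\mathbb S(U)\times\mathbb D(Q)$. If a plain network $G:\R^n\to\R^m$ of width $N$ satisfies $\ip{\Delta G(u,q)}{q}>0$ on $Y=\mathbb S(U)\times\mathbb S(Q)$, then
\begin{equation}\label{width}
\dim U+\dim Q\le
\begin{cases}
\max\{N,n,m\}&\text{if $G$ is monotone},\\
\max\{N+1,n,m\}&\text{in general}.
\end{cases}
\end{equation}
\end{lem}
\begin{proof}
Let $d$ be the right side of equation \ref{width}, and regard all shorter vectors as elements of $\R^d$ by appending zeros. Call a continuous odd map $Y\to\R^d\setminus\{0\}$ \textsl{fillable} if it has a continuous odd extension $\mathbb D(U)\times\mathbb S(Q)\to\R^d\setminus\{0\}$. We need two facts about continuous odd maps on $Y$.

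(a) If $\psi_t=(1-t)\psi_0+t\psi_1$ has no zero for $0\le t\le1$, then $\psi_0$ is fillable if and only if $\psi_1$ is. Indeed, let $\Psi$ extend $\psi_0$. An extension of $\psi_1$ is given by $\Psi(2u,q)$ for $\|u\|\le1/2$ and by $\psi_{2\|u\|-1}(u/\|u\|,q)$ for $\|u\|\ge1/2$. The converse is symmetric.

(b) If $\Lambda$ is a linear map of $\R^d$ and $\Lambda\psi$ has no zero, then $\psi$ is fillable if and only if $\Lambda\psi$ is. This is clear when $\Lambda$ is invertible. Otherwise, by compactness of $Y$, there is an invertible $\Lambda'$ with $\|(\Lambda'-\Lambda)\psi\|<\|\Lambda\psi\|$ on $Y$, and (a) applies to $\Lambda\psi$ and $\Lambda'\psi$.

The map $(u,q)\mapsto q$ is fillable, so $\Delta G$ is fillable by (a). We now go backward through the network. If $f$ is any intermediate state, viewed as a function of the input, then $G$ factors through $f$. Hence $\Delta f$ has no zero on $Y$.

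For an affine map $A$, the map $\Delta(A\circ f)$ is a linear image of $\Delta f$, so fillability passes to $\Delta f$ by (b). For a monotone layer $\Phi$, we have $\ip{\Delta(\Phi\circ f)}{\Delta f}\ge0$ and both vectors are nonzero, so (a) applies. For an arbitrary layer, let $f_i$ be the state after only the first $i$ activation functions have been applied. Both $f_{i-1}$ and $f_i$ are linear images of the vector formed by $f_{i-1}$ and the $i$th entry of $f_i$. That vector has at most $N+1$ entries, so two applications of (b) pass fillability from $\Delta f_i$ to $\Delta f_{i-1}$.

Thus the restriction of $\Delta\id$ to $Y$ is fillable. Its extension to $\mathbb D(U)\times\mathbb S(Q)$ and the original map on $\mathbb S(U)\times\mathbb D(Q)$ together define a continuous odd map without zeros on the boundary of $\mathbb D(U)\times\mathbb D(Q)$. Radial projection identifies this boundary with the unit sphere of $U\times Q$, and the Borsuk--Ulam theorem finishes the proof.
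\end{proof}

We next construct $\xi$ from the weights of a block. Between two inputs on opposite sides of its threshold, a ReLU can have any average slope in $(0,1)$. A common slope $\theta$ will make the gates nearly cancel the shortcut on $U$. Small changes of the individual slopes will then steer the difference of the two outputs toward any prescribed direction $q$.

For an $r\times n$ matrix $W$ of rank $r$, let $s(W)>0$ be its $r$th singular value. Its pseudoinverse satisfies $WW^+=I$ and $\|W^+\|=1/s(W)$.

\begin{prp}\label{criterion}
Let $B(x)=Sx+V\sigma(Wx)$ have type $(n,r,m)$, with $W$ of rank $r$. Let $0<\theta<1$ and $M=S+\theta VW$. Suppose that $\|M\|,\|V\|,\|W\|\le C$ with $C\ge1$. For $0<\kappa\le1$, put
\begin{equation}\label{gamma}
\tau=\min\{\theta,1-\theta\},\qquad \gamma=\frac{\tau\kappa^2}{32C^2}.
\end{equation}
Let $U\subset\R^n$ and $Q\subset\R^m$ be nonzero subspaces such that
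\begin{equation}\label{hyp}
\|Mu\|\le\gamma\qquad\text{and}\qquad \|M^Tq\|+\ip{|Wu|}{|V^Tq|}\ge\kappa
\end{equation}
for all unit vectors $u\in U$ and $q\in Q$. Then equation \ref{width} holds for every plain network $G$ of width $N$ with
\begin{equation}\label{error}
\sup_{\|x\|\le1}\|G(x)-B(x)\|<\frac{\gamma\,s(W)}{2C}.
\end{equation}
\end{prp}
\begin{proof}
Let $\lambda>0$ be a small number, fixed below. For $(u,q)\in\mathbb S(U)\times\mathbb D(Q)$, define
\[
v=u+\frac{M^Tq}{2C^2},\qquad z=Wv,\qquad p=V^Tq,\qquad t_i=\frac{\tau p_i}{|p_i|+\lambda},
\]
and
\begin{equation}
e=(\theta-\tfrac12)|z|+z\odot t,\qquad \xi(u,q)=\tfrac12v+W^+e.
\end{equation}
Note that $1/2\le\|v\|\le3/2$. Replacing $(u,q)$ by $(-u,-q)$ changes the signs of $v,z,p,t$ and fixes $e$. Hence $\Delta\id=v\ne0$, and the gate inputs at the two points are $e+z/2$ and $e-z/2$.

Since $|\theta-\frac12|+\tau=\frac12$, we have $|e_i|\le|z_i|/2$. Therefore
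\[
\sigma(e_i+z_i/2)-\sigma(e_i-z_i/2)=z_i/2+\operatorname{sign}(z_i)e_i=\theta z_i+|z_i|t_i,
\]
which gives $\Delta B=Mv+V(|z|\odot t)$.

Now let $\|q\|=1$ and write $\mu=\|M^Tq\|$. Using $t_ip_i\ge\tau|p_i|-\lambda$, we obtain
\begin{equation}\label{inner}
\ip{\Delta B}{q}\ge-\|Mu\|+\frac{\mu^2}{2C^2}+\tau\ip{|z|}{|p|}-\lambda\sum_i|z_i|.
\end{equation}
The two middle terms are nonnegative. If $\mu\ge\kappa/2$, the first of them is at least $\kappa^2/(8C^2)\ge4\gamma$. If $\mu<\kappa/2$, then $\|z-Wu\|\le\mu/(2C)$ and $\|p\|\le C$ give
\[
\ip{|z|}{|p|}\ge\ip{|Wu|}{|p|}-\mu/2\ge\kappa-3\mu/2\ge\kappa/4,
\]
so the second is at least $\tau\kappa/4\ge4\gamma$. As $z$ is bounded, we can fix $\lambda$ so that $\lambda\sum_i|z_i|\le\gamma$ everywhere. Equation \ref{inner} then yields $\ip{\Delta B}{q}\ge2\gamma$ on $\mathbb S(U)\times\mathbb S(Q)$.

Finally, $\|e\|\le\|z\|/2\le3C/4$ and $s(W)\le C$, so $\xi$ takes values in the ball of radius $K=2C/s(W)$. By homogeneity and equation \ref{error}, the network $G_K(x)=KG(x/K)$ differs from $B$ by less than $\gamma$ on that ball. Thus $\ip{\Delta G_K}{q}>0$ on $\mathbb S(U)\times\mathbb S(Q)$, and lemma \ref{topology} applies to $G_K$.
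\end{proof}

\section{Typical Blocks}
\begin{dfn}\label{isotropic}
For each $n$, let $V$ and $W$ be random matrices of sizes $n\times r$ and $r\times n$, where $\rho n\le r\le n$ for a constant $\rho>0$ and $W$ has rank $r$ almost surely. They form an isotropic initialization with gain $g>0$ if the following conditions hold.
\begin{itemize}
\item[(i)] For some constant $C_0\ge1$, we have $\|V\|,\|W\|\le C_0$ with high probability.
\item[(ii)] For each orthogonal $r\times r$ matrix $R$, there is an orthogonal $n\times n$ matrix $T$ such that $(TVR^T,RWT^T)$ has the law of $(V,W)$.
\item[(iii)] The matrix $X=-VW/g$ satisfies $\frac1n\operatorname{tr}\big((X^i)^TX^j\big)\to\delta_{ij}$ in probability, for all integers $i,j\ge0$.
\end{itemize}
\end{dfn}

The gain is thus the limit of $\|VW\|_F/\sqrt n$. The usual initializations are isotropic.

\vspace{3mm}
\noindent
\textbf{Example 1}. Take the weights of a simplest block with $V=-I$. Let $W$ be $g$ times a Haar orthogonal matrix, or let it have independent $\mathcal N(0,g^2/n)$ entries.

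\vspace{3mm}
\noindent
\textbf{Example 2}. Let $r/n$ converge to a number in $(0,1]$. Let $W$ and $V$ have independent entries with laws $\mathcal N(0,g_1^2/n)$ and $\mathcal N(0,g_2^2/r)$, respectively. The gain is $g_1g_2$. The initialization of \citet{He2015} has gain $2$.

\vspace{3mm}
In these examples, (i) is the standard norm bound for Gaussian matrices, and (ii) holds with $T=R$ and $T=I$, respectively. For (iii), note that $X$ has the law of $O(X^TX)^{1/2}$, where $O$ is an independent Haar orthogonal matrix. By asymptotic freeness \citep{Collins2006}, its mixed moments converge to those of $wh$, where $w$ is a Haar unitary, $h$ is positive and free from $w$, and the trace satisfies $\phi(h^2)=1$. The moments with $i\ne j$ vanish because $w$ can be multiplied by any complex number of modulus one. For $i=j$, write $(wh)^j=w^jh_{j-1}\cdots h_0$ with the free copies $h_l=w^{-l}hw^l$. The moment is then $\phi(h^2)^j=1$.

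In the next two lemmas we fix an isotropic initialization with $g>1$ and put
\[
M=I+VW/g=I-X.
\]
This is the matrix of proposition \ref{criterion} for $\theta=1/g$. The assumption $g>1$ is what makes this $\theta$ admissible.

\begin{lem}\label{spectrum}
Let $k(\eta)$ be the number of singular values of $M$ that are at most $\eta$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there is $c>0$ such that $k(\eta)\ge cn$ with high probability.
\item[(b)] For every $\beta>0$ there is $\eta>0$ such that $k(\eta)\le\beta n$ with high probability.
\end{itemize}
\end{lem}
\begin{proof}
For a fixed integer $\ell\ge1$, let $Z=I+X+\cdots+X^{\ell-1}$. Then $MZ=I-X^\ell$, and $\ell I-Z=Z'M$ for a polynomial $Z'$ in $X$. By (i), there is a constant $K$ such that $\|Z\|,\|Z'\|\le K$ with high probability. By (iii),
\[
\|Z\|_F^2/n\to\ell,\qquad \|MZ\|_F^2/n\to2
\]
in probability. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors counted by $k(\eta)$.

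For (a), use $\|MZ\|_F\ge\eta\|(I-\Pi)Z\|_F$ to get
\[
K^2k(\eta)\ge\|\Pi Z\|_F^2\ge\|Z\|_F^2-\eta^{-2}\|MZ\|_F^2.
\]
If $\ell>1+2\eta^{-2}$, the right side exceeds $n$ with high probability.

For (b), take $\ell\ge8/\beta$ and $\eta=\ell/(2K)$. Every $u$ in the range of $\Pi$ satisfies $\|Zu\|\ge(\ell-K\eta)\|u\|=\ell\|u\|/2$. Hence $k(\eta)\ell^2/4\le\|Z\|_F^2\le2\ell n$ with high probability.
\end{proof}

We use the Dvoretzky theorem for the $\ell_1$ norm \citep{Figiel1977}. Since $3/4<\sqrt{2/\pi}$, it provides a constant $\beta_0>0$ with the following property. With probability tending to $1$ as $r\to\infty$, all vectors $y$ of a uniformly random subspace of $\R^r$ of dimension $\lfloor\beta_0r\rfloor$ satisfy
\begin{equation}\label{dvoretzky}
\sum_i|y_i|\ge\tfrac34\sqrt r\,\|y\|.
\end{equation}
The probability is at least as large for subspaces of smaller dimension. Equation \ref{dvoretzky} says that the angle between $|y|$ and $(1,\ldots,1)$ is at most $\arccos(3/4)$. Any two vectors of such a subspace therefore satisfy
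\begin{equation}\label{overlap}
\ip{|y|}{|y'|}\ge\cos\left(2\arccos\tfrac34\right)\|y\|\|y'\|=\tfrac18\|y\|\|y'\|.
\end{equation}

\begin{lem}\label{spread}
There is a constant $\kappa_0\in(0,1]$ such that, with high probability, all unit vectors $u,q\in\R^n$ satisfy
\begin{equation}\label{three}
\|Mu\|+\|M^Tq\|+\ip{|Wu|}{|V^Tq|}\ge\kappa_0.
\end{equation}
The constant depends only on $\rho$, $C_0$ and the sequence of laws of $X$.
\end{lem}
\begin{proof}
By lemma \ref{spectrum}(b), choose $\eta\le1/2$ such that $k(\eta)\le\beta_0\rho n/2$ with high probability. Let $U_0$ and $Q_0$ be the spectral subspaces of $M^TM$ and $MM^T$ for the interval $[0,\eta^2]$, and put
\[
\mathcal E=WU_0+V^TQ_0\subset\R^r.
\]
With high probability, $\dim\mathcal E\le\beta_0r$. The transformation in (ii) sends $M$ to $TMT^T$ and hence sends $\mathcal E$ to $R\mathcal E$. So, conditionally on its dimension, $\mathcal E$ is uniformly distributed, and equation \ref{overlap} holds on $\mathcal E$ with high probability. Assume this event and that of (i).

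For $u_0\in U_0$ we have $\|Xu_0\|\ge\|u_0\|/2$, and so $\|Wu_0\|\ge\|u_0\|/(2C_0)$. Likewise, $\|V^Tq_0\|\ge\|q_0\|/(2C_0)$ for $q_0\in Q_0$.

Let $\kappa_0\le\eta/2$. We may assume that $\|Mu\|,\|M^Tq\|\le\kappa_0$, since otherwise equation \ref{three} holds. The orthogonal projections $u_0$ of $u$ onto $U_0$ and $q_0$ of $q$ onto $Q_0$ are then within $\kappa_0/\eta$ of $u$ and $q$. In particular, their norms are at least $1/2$. Thus
\[
\ip{|Wu|}{|V^Tq|}\ge\ip{|Wu_0|}{|V^Tq_0|}-\frac{2C_0^2\kappa_0}{\eta}\ge\frac1{128C_0^2}-\frac{2C_0^2\kappa_0}{\eta},
\]
which exceeds $\kappa_0$ when $\kappa_0$ is small enough.
\end{proof}

\begin{thm}\label{typical}
Let $(V,W)$ be an isotropic initialization with gain $g>1$, and let $C_1\ge C_0$. There are constants $c,\delta,\varepsilon>0$, independent of $n$, such that the following holds with high probability. Let $(V',W')$ be any pair with $W'$ of rank $r$ and
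\[
\|V'\|,\|W'\|\le C_1,\qquad \|V'-V\|_F,\ \|W'-W\|_F\le\delta\sqrt n.
\]
Then every plain network $G$ of width at most $(1+c)n$, of any depth and with any continuous activation functions, satisfies
\begin{equation}
\sup_{\|x\|\le1}\big\|G(x)-x-V'\sigma(W'x)\big\|\ge\varepsilon\,s(W').
\end{equation}
\end{thm}
\begin{proof}
Put $\theta=1/g$, $C=1+C_1^2$ and $\kappa=\kappa_0/2$, and define $\gamma$ by equation \ref{gamma}. Then $\gamma\le\kappa$. By lemma \ref{spectrum}(a), there is $c_1>0$ such that, with high probability, $\|Mu\|\le\gamma\|u\|/2$ on a subspace $U_1$ of dimension at least $c_1n$. Assume this event, equation \ref{three} and the bound in (i). The rest of the proof is deterministic.

Choose $0<\delta\le c_1/8$ so small that $\zeta=2C_1\sqrt\delta$ satisfies $(1+2C_1)\zeta\le\gamma/2$. Let $M'=I+\theta V'W'$, so that $\|M'\|\le C$. Each of the four matrices
\[
M'-M,\qquad W'-W,\qquad (M'-M)^T,\qquad (V'-V)^T
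\]
has Frobenius norm at most $2C_1\delta\sqrt n$, and hence has at most $\delta n$ singular values above $\zeta$. Each therefore has norm at most $\zeta$ on a subspace of $\R^n$ of codimension at most $\delta n$. Let $U$ be the intersection of $U_1$ with the first two subspaces, and let $Q$ be the intersection of the last two. Both are nonzero, and
\[
\dim U+\dim Q\ge(1+c_1-4\delta)n\ge(1+c_1/2)n.
\]
For unit vectors $u\in U$ and $q\in Q$, we have $\|M'u\|\le\gamma/2+\zeta\le\gamma$. Equation \ref{three} also gives
\[
\|(M')^Tq\|+\ip{|W'u|}{|(V')^Tq|}\ge\kappa_0-\gamma/2-(1+2C_1)\zeta\ge\kappa.
\]
Thus proposition \ref{criterion} applies to the block with weights $(V',W')$. For $c=c_1/3$, $N\le(1+c)n$ and large $n$, equation \ref{width} fails. So equation \ref{error} must fail, which proves the theorem with $\varepsilon=\gamma/(2C)$.
\end{proof}

\begin{rmk}
The pair $(V',W')$ may depend on $(V,W)$ in any way. Since $\|V\|_F$ and $\|W\|_F$ have order $\sqrt n$, the theorem covers every training procedure that changes the weights by a small constant fraction of their norm, keeps their operator norms bounded, and preserves the rank of $W$. At orthogonal initialization $s(W)=g$, so the error on the unit ball is bounded below independently of the dimension.
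\end{rmk}

For orthogonal weights, the condition $g>1$ is exactly the right one.

\begin{thm}\label{transition}
Fix $g>0$ and $L\ge1$. Let $\mathcal R$ be the composition of the blocks
\[
x\mapsto x-\sigma(gO_lx+a_l),\qquad l=1,\ldots,L,
\]
where the $O_l$ are Haar orthogonal $n\times n$ matrices, the $a_l$ are random vectors with densities, and all are independent.
\begin{itemize}
\item[(a)] If $g\le1$, then $\omega(\mathcal R)\le n+1$.
\item[(b)] If $g>1$, there is $c(g)>0$, independent of $L$, such that with high probability
\begin{equation}
c(g)\le\frac{\omega(\mathcal R)-n}{n}\le\frac{\arccos(1/g)}{\pi}+o(1).
\end{equation}
For $1<g\le2$, one can take $c(g)=c_0(g-1)$ with an absolute constant $c_0>0$.
\end{itemize}
\end{thm}
\begin{proof}
If $O_l$ has eigenvalues $e^{i\alpha_j}$, with $\alpha_j\in(-\pi,\pi]$, then the matrix $H$ of block $l$ has eigenvalues $1-g\cos\alpha_j$. For $g\le1$ none is negative, and proposition \ref{upper} gives (a). The empirical distribution of the angles converges in probability to the uniform distribution \citep{Diaconis1994}. For $g>1$ this gives $\nu/n\to\arccos(1/g)/\pi$, which proves the upper bound in (b).

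For the lower bound, let $B(x)=x-\sigma(gO_1x)$, and choose $x_0$ with $gO_1x_0+a_1=0$. For $l\ge2$, the bias $a_l$ has a density and is independent of $O_l$ and of the input that block $l$ receives from $x_0$. Almost surely, therefore, no gate of a later block is at its threshold there. Each later block is then locally affine, with Jacobian $I-gDO_l$ for some diagonal matrix $D$ of zeros and ones.

For each of the finitely many $D$, the function $O\mapsto\det(I-gDO)$ is real analytic on the orthogonal group. It is nonzero at every diagonal sign matrix, and these matrices meet both components of the group. So it is nonzero almost surely. Hence $\mathcal R(x)=A(B(x-x_0))$ near $x_0$ for an invertible affine map $A$. Lemma \ref{local} gives $\omega(\mathcal R)\ge\omega(B)$, and theorem \ref{typical} gives $\omega(B)\ge(1+c(g))n$ with high probability.

Now let $1<g\le2$. Here $X=O_1$, $\rho=1$ and $C_0=2$, so $\kappa_0$ is an absolute constant. Take $\theta=1/g$, $C=2$ and $\kappa=\kappa_0/2$ in proposition \ref{criterion}. Then $\tau\ge(g-1)/2$, so $\gamma$ is at least an absolute constant times $g-1$. Let $Q=\R^n$, and let $U$ be spanned by the right singular vectors of $I-O_1$ with singular values at most $\gamma$. Equation \ref{three} implies equation \ref{hyp}. The singular values are $|1-e^{i\alpha_j}|\le|\alpha_j|$, so $\dim U\ge\gamma n/(2\pi)$ with high probability. This proves the last assertion.
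\end{proof}

\begin{rmk}
For the Gaussian block of example 1, the largest eigenvalue of $(W+W^T)/2$ tends to $\sqrt2\,g$. With high probability, its plain width is therefore at most $n+1$ for $g<1/\sqrt2$, and at least $(1+c)n$ for $g>1$. We do not determine what happens between these values.
\end{rmk}

\section{Extremal Blocks}
Proposition \ref{criterion} also gives exact answers, including for projection shortcuts. For $1\le k\le d$, let $\mathcal P_k^d\subset\R^d$ be the $k$-dimensional space of vectors $(f(1),\ldots,f(d))$, where $f$ is a polynomial of degree less than $k$.

\begin{lem}\label{poly}
Let $k+l\le r+1$. If $y\in\mathcal P_k^r$ and $y'\in\mathcal P_l^r$ are nonzero, then $\ip{|y|}{|y'|}>0$.
\end{lem}
\begin{proof}
The product of the two polynomials is nonzero and has degree at most $r-1$. It cannot vanish at all of $1,\ldots,r$.
\end{proof}

\begin{thm}\label{exact}
Let $1\le r\le n$.
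\begin{itemize}
\item[(a)] The largest plain width of a ResNet of type $(n,r)$ is $n+\lceil r/2\rceil$. It is attained by one block, which for $r=n$ can be taken to be a simplest $n$-block.
\item[(b)] If $|n-m|<r$, the largest plain width of a block of type $(n,r,m)$ is $\lceil(n+r+m)/2\rceil$.
\end{itemize}
The lower bounds hold for all monotone plain networks. Allowing arbitrary continuous activation functions lowers them by at most one.
\end{thm}
\begin{proof}
Let $J:\R^n\to\R^r$ select the first $r$ coordinates. In both parts we apply proposition \ref{criterion} with $\theta=1/2$, $U=\ker M$ and $Q=\R^m$. By compactness, equation \ref{hyp} holds for some $\kappa>0$ as soon as
\begin{equation}\label{qualitative}
\ip{|Wu|}{|V^Tq|}>0\quad\text{for all nonzero } u\in\ker M,\ q\in\ker M^T.
\end{equation}

(a) The upper bound is in proposition \ref{upper}. Let $k=\lceil r/2\rceil$, let $P$ be the orthogonal projection of $\R^r$ onto $\mathcal P_k^r$, and define
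\begin{equation}\label{hard}
B(x)=x-J^T\sigma\big((I+P)Jx\big).
\end{equation}
Then $M=\operatorname{diag}\big((I-P)/2,\ I_{n-r}\big)$ is symmetric, with kernel $J^T\mathcal P_k^r$. For $u=J^Ty$ and $q=J^Ty'$ in this kernel, $Wu=2y$ and $V^Tq=-y'$. Since $2k\le r+1$, lemma \ref{poly} gives equation \ref{qualitative}. As $\dim U+\dim Q=n+k>n$, equation \ref{width} gives the stated lower bounds.

When $r=n$, choose any $b$ with positive entries. The simplest block
\[
x\mapsto\sigma\big(x+b-\sigma(x+Px)\big)
\]
equals $B+b$ near the origin. It has the same lower bounds by the proof of lemma \ref{local}.

(b) Put $w=\lceil(n+r+m)/2\rceil$, $k=w-m$ and $l=w-n$. Then $k,l\ge1$, $k+l\le r+1$ and $(n-k)+l=m$. Lemma \ref{split} with $j=l$ gives the upper bound.

Let $S_0$ be an $(n-k)\times n$ matrix with kernel $\mathcal P_k^n$, and let the rows of the $l\times r$ matrix $V_0$ be a basis of $\mathcal P_l^r$. Since $|t|=2\sigma(t)-t$, the map
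\begin{equation}
B(x)=\big(S_0x,\ V_0|Jx|\big)
\end{equation}
is a block of type $(n,r,m)$, with
\[
W=J,\qquad V=\begin{pmatrix}0\\2V_0\end{pmatrix},\qquad M=\begin{pmatrix}S_0\\0\end{pmatrix}.
\]
If $0\ne u\in\ker M$, then $Wu$ is a nonzero vector of $\mathcal P_k^r$, because $k\le r$. If $0\ne q\in\ker M^T$, then $q=(0,q')$, because $S_0$ has full row rank. So $V^Tq=2V_0^Tq'$ is a nonzero vector of $\mathcal P_l^r$. Lemma \ref{poly} again gives equation \ref{qualitative}. Now $\dim U+\dim Q=k+m=w>\max\{n,m\}$, and equation \ref{width} completes the proof.
\end{proof}

\section{General Interpretation}
The first corollary gives a quantitative form to the architecture-division principle of \citet{Huang2022}.

\begin{cl}[Effect of shortcuts]
Plain ReLU networks of width $N$ can approximate all ResNets of type $(n,n)$ on compact sets if and only if $N\ge\lceil3n/2\rceil$. At that width they compute each of them exactly on any compact set, with at most three layers per block. Below it, they fail at every depth for a nonempty open set of block parameters.
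\end{cl}
\begin{proof}
Use theorem \ref{exact}(a) and lemma \ref{split}. On the unit ball, the block of equation \ref{hard} has positive distance from all narrower plain ReLU networks, and this distance is continuous in the parameters.
\end{proof}

One gate unit per block is enough for approximation in $L^p$ \citep{Lin2018,Zhou2026}. In the uniform norm, additional blocks cannot replace missing gate units.

\begin{cl}[Effect of gate networks]
Let $r\le n$. If ResNets of type $(n',r')$, preceded and followed by affine maps, approximate all ResNets of type $(n,r)$ uniformly on compact sets, then
\[
n'+\lceil r'/2\rceil\ge n+\lceil r/2\rceil.
\]
Moreover, the error bound of theorem \ref{typical} holds for all such networks with $n'+\lceil r'/2\rceil\le(1+c)n$.
\end{cl}
\begin{proof}
On compact sets, lemma \ref{split} rewrites these networks as plain ReLU networks of width $n'+\lceil r'/2\rceil$. Apply theorems \ref{exact} and \ref{typical}.
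\end{proof}

\begin{cl}[Width for universal approximation]
Let $1\le m<2n$. To approximate all continuous maps $\R^n\to\R^m$ uniformly on compact sets, monotone plain networks need width at least $n+\lceil m/2\rceil$. Plain networks with arbitrary continuous activation functions need width at least $n+\lceil m/2\rceil-1$.
\end{cl}
\begin{proof}
Take $r=n$ in theorem \ref{exact}(b).
\end{proof}

\begin{rmk}
Propositions \ref{upper} and \ref{criterion} describe the same mechanism from two sides. When the gates can overcome the shortcut in only $\nu$ directions, $\nu+1$ additional units replace the shortcut. When they can cancel it on a $k$-dimensional subspace that is spread over many gates, in the sense of equation \ref{hyp} with $Q=\R^n$, at least $k$ additional ReLU units are needed.
\end{rmk}

\begin{rmk}
The separation concerns the whole feature vector of a block, in the uniform norm. Both restrictions matter. A scalar output can always be approximated with width $n+1$ \citep{Hanin2017}, and width $\max\{n,m,2\}$ suffices in $L^p$ on a cube for $p<\infty$ \citep{Kim2024}. However, on a ball, convergence in $L^p$ with bounded Lipschitz constants implies uniform convergence. So plain networks below our bounds can converge to these blocks in $L^p$ only if their Lipschitz constants tend to infinity.
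\end{rmk}

\section{Summary}
We compared a ResNet with all plain networks of a given width, with no limit on their depth. A typical block of gain above one requires a constant fraction more width, even after a limited amount of training. For orthogonal initialization, gain one separates this regime from the one in which a single extra unit suffices. In the worst case, a ResNet of width $n$ with $r\le n$ gate units per block requires exactly $\lceil r/2\rceil$ extra ReLU units. Three questions remain open: the exact fraction for random blocks, where our lower constant is small; the critical gain for Gaussian weights; and the worst case when $r>n$.

\end{document}
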